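# The singular values of the LU factors in randomized CholeskyQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized CholeskyQR algorithm RCLUPP of Fan, Guan and Qiao applies LU decomposition with partial pivoting to an $s\times n$ Gaussian sketch, $PSX=MN$. Its error analysis depends on the condition numbers and stable ranks of $M$ and $N$, which are left as unknown parameters. In this work, we determine the whole spectrum of $M$. For every full-rank $X$ and a slightly oversampled sketch, with high probability, $\sigma_i(M)=\sqrt s\,n^{-i/n}$ for all $1\le i\le n$, up to powers of $\log s$. The singular values thus follow a geometric progression, and $\kappa_2(M)$ is of order $n$ up to such powers. We also prove that no row order, column order or column scaling reduces $\kappa_2(M)$ below $cn/\log s$. The same geometric law holds for all but a vanishing fraction of the singular values of the LU factors of a square Gaussian matrix.

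## 1 Introduction

CholeskyQR-type algorithms compute the QR decomposition of a tall-skinny $X\in\mathbb R^{m\times n}$ of rank $n$ from a Gram matrix. They need a preconditioning step when $X$ is ill-conditioned. Fan, Guan and Qiao [1] build this step from matrix sketching, LU decomposition with partial pivoting (LUP decomposition) and HouseholderQR, as in Algorithm 1. We consider their choice $S=s^{-1/2}\Omega$, where $\Omega\in\mathbb R^{s\times m}$ has independent standard Gaussian entries.

> **Algorithm 1:** $[Q,R]=\mathrm{RCLUPP}(X)$, from [1]
> 1. Compute the LUP decomposition $PSX=MN$, with $M\in\mathbb R^{s\times n}$ unit lower trapezoidal.
> 2. Compute the triangular factor $R_0$ of $M$ by HouseholderQR, and set $R_1=R_0N$.
> 3. Compute $[Q,Z]=\mathrm{CholeskyQR2}(XR_1^{-1})$, and set $R=ZR_1$.

The stability theorem in [1] assumes upper bounds on $\kappa_2(M)$ and $\kappa_2(M)\kappa_2(N)$. Its analysis also involves $k_1=\|M\|_F/\|M\|_2$ and $k_2=\|N\|_F/\|N\|_2$. This raises a natural question: *what are the singular values of the LU factors of a sketch, and can oversampling or better pivoting flatten them?*

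For $M$, the answer does not depend on $X$. Let $X=Q_XR_X$ be the thin QR decomposition with positive diagonal. Then $G=\Omega Q_X$ is an $s\times n$ standard Gaussian matrix. Right multiplication by a nonsingular upper-triangular matrix changes neither the pivot order nor the lower factor, so
$$PG=MU,\qquad N=s^{-1/2}UR_X. \tag{1}$$

In this work, we prove that
$$\sigma_i(M)=\sqrt s\,n^{-i/n}(\log s)^{O(1)},\qquad \sigma_i(U)=n^{1-i/n}(\log s)^{O(1)},\qquad 1\le i\le n,$$
whenever $s-n\ge s/\log s$ (Theorem 3.7). We also prove that $\kappa_2(M)\ge cn/\log s$ for all pivoting strategies at once (Theorem 3.8). To our knowledge, the spectra of these factors have not been determined before.

The proof has two parts. For a fixed row order, many families of angles between the columns of $U^{-1}$ consist of independent variables with explicit laws. This gives upper bounds on singular values that survive a union bound over all row orders. For partial pivoting, a martingale argument then controls the two extreme singular values, and a duality turns the upper bounds into lower bounds.

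Section 2 reviews earlier results. Section 3 contains the bounds and the main theorems. Comparisons and an extension to square matrices are in Section 4, and Section 5 concludes.

Throughout, arithmetic is exact, $s\ge n\ge n_0$ for a large absolute constant $n_0$, and $\ell=\lceil\log s\rceil$. The letters $C,c$ denote positive absolute constants that may change from line to line. We write
$$x\approx y\quad\text{if}\quad \ell^{-C}y\le x\le \ell^{C}y.$$
Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order, and $\|\cdot\|=\|\cdot\|_2$. We put $[n]=\{1,\dots,n\}$ and $E_k=\mathrm{span}(e_1,\dots,e_k)$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$, and the standard normal density is $\phi$.

## 2 Development of the analysis of LU factors

### 2.1 LU-based CholeskyQR

LU preconditioning for CholeskyQR is due to Terao, Ozaki and Ogita [2], who factor $X$ itself. Their analysis and the later ones in [3, 4] need hypotheses on the computed factors. For RCLUPP, the corresponding hypotheses in [1] are
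$$\kappa_2(\hat M)\le\frac1{25.5\,snk_1\mathbf u},\qquad \kappa_2(\hat M)\kappa_2(\hat N)\le\frac1{21.4\,p_2}. \tag{2}$$
Here hats denote computed quantities, $\mathbf u$ is the unit roundoff, and $p_2\ge k_1n^{3/2}\mathbf u$ also accounts for the rounding error in the sketch.

### 2.2 LUP decomposition of Gaussian matrices

Triangular matrices with independent Gaussian entries are exponentially ill-conditioned [5]. The factors produced by elimination behave much better, as observed by Trefethen and Schreiber [6]. Huang and Tikhomirov [7] proved that the growth factor is polynomial, and Urschel found its exponent.

**Lemma 2.1 (Growth factor, [8, Theorem 1.4]).** *For every $\alpha>0$ and all large $n$, the growth factor of LUP decomposition of an $n\times n$ Gaussian matrix is at most $\sqrt n\,e^{C_\alpha\sqrt{\log n}}$ with probability at least $1-n^{-\alpha}$.*

This lemma is used only for comparison. From [7] we take the description of the unused rows as Gaussian vectors conditioned on a polytope. Union bounds over row orders appear in [9]. Higham, Higham and Pranesh [10] showed that Haar orthogonal matrices have large growth under every pivoting strategy. The conclusions of these works concern the entries of the factors.

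### 2.3 Some tools

**Lemma 2.2 (Matrix Freedman inequality, [11]).** *Let $Z_1,\dots,Z_r$ be symmetric $n\times n$ martingale differences with $\lambda_1(Z_i)\le R$, and let $\mathbb E_{i-1}$ denote expectation given the past. Then*
$$\mathbb P\Big(\lambda_1\big(\textstyle\sum_i Z_i\big)\ge y,\ \big\|\sum_i\mathbb E_{i-1}Z_i^2\big\|\le\sigma^2\Big)\le n\exp\Big(-\dfrac{y^2/2}{\sigma^2+Ry/3}\Big).$$

**Lemma 2.3 (Gaussian matrices, [12]).** *With probability at least $1-2e^{-u^2/2}$, all singular values of $G$ lie in $[\sqrt s-\sqrt n-u,\ \sqrt s+\sqrt n+u]$.*

We also use the Azuma–Hoeffding inequality, Prékopa's theorem that marginals of log-concave functions are log-concave, and the bound $\mathbb P(|\chi_j^2-j|>2\sqrt{ju}+2u)\le2e^{-u}$.

## 3 Singular values of the LU factors

Let $P$ be any row order, and let $g_1,\dots,g_n$ be the first $n$ rows of $PG$. Almost surely there is a unique unit vector $v_k\in E_k$ that is orthogonal to $g_1,\dots,g_{k-1}$ and has positive $k$th entry. Set
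$$V=[v_1,\dots,v_n],\qquad t_k=\langle g_k,v_k\rangle,\qquad T=\mathrm{diag}(t_1,\dots,t_n).$$
The matrix $PGV$ is lower trapezoidal with diagonal entries $t_k$, so
$$M=PGVT^{-1},\qquad U=TV^{-1}. \tag{3}$$
Partial pivoting chooses $g_k$ to be the unused row that maximizes $|\langle\cdot,v_k\rangle|$.

For $k\le b$, let $\Pi_{k,b}$ be the orthogonal projection onto
$$H_{k,b}=\mathrm{span}(v_k,\dots,v_b)=E_b\cap\{g_1,\dots,g_{k-1}\}^\perp .$$
This space depends only on $g_1,\dots,g_{k-1}$. Finally, let $\Gamma=V^\top V$, and let $\Gamma^*$ be $\Gamma^{-1}$ scaled symmetrically to unit diagonal.

### 3.1 Some bounds for a fixed row order

In this subsection $P$ is deterministic.

#### 3.1.1 The law of the partial correlations

For $a,b\notin J\subset[n]$, the partial correlation $\rho_{ab|J}$ is the cosine of the angle between $v_a$ and $v_b$ after projection orthogonally to $\{v_j:j\in J\}$. Write $f(J)=\log\det\Gamma_{J,J}\le0$. The Schur complement formulas give
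$$\delta_{ab|J}:=-\log(1-\rho_{ab|J}^2)=f(J\cup a)+f(J\cup b)-f(J)-f(J\cup\{a,b\}). \tag{4}$$
They also show that the partial correlations of $\Gamma^*$ are
$$\rho^*_{ab|J}=-\rho_{ab|[n]\setminus(J\cup\{a,b\})}. \tag{5}$$

In an ordering of $[n]$, an *exchange* swaps an entry $a$ with a larger entry $b$ directly after it. We attach to it the variable $\rho_{ab|J}$, where $J$ is the set of entries preceding the pair. A *reversal* is a sequence of exchanges leading from $(1,\dots,n)$ to $(n,\dots,1)$. It exchanges each pair exactly once. Every sequence of exchanges starting at $(1,\dots,n)$ extends to a reversal.

Partial correlations were used as coordinates for random correlation matrices by Joe [13]. The next lemma is a version of the factorization along reduced words behind the Gindikin–Karpelevich formula [14]. We give a direct proof.

**Lemma 3.1.** *For every reversal, the attached variables are independent. The variable of the pair $a<b$ has density proportional to $(1-\rho^2)^{(b-a)/2-1}$ on $(-1,1)$. Moreover, $\Gamma^*$ has the same law as $\Gamma$.*

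*Proof.* First take the reversal that moves $1$ to the end, then moves $2$ as far right as possible, and so on. Its variables are $\rho_{ab|(a,b)}$, where $(a,b)=\{a+1,\dots,b-1\}$.

Let $w_a,\dots,w_n$ be the Gram–Schmidt basis of $v_a,\dots,v_n$. It depends only on $g_1,\dots,g_{a-1}$. Given these rows, the numbers $\eta_b=\langle g_a,w_b\rangle$ are therefore independent standard normals. Inside $H_{a,b}$, the dual basis vectors of $v_a$ and $v_b$ are positive multiples of $\mathrm{sgn}(\eta_a)\Pi_{a,b}g_a$ and $w_b$. Hence
$$\rho_{ab|(a,b)}=-\,\mathrm{sgn}(\eta_a)\,\eta_b\,(\eta_a^2+\dots+\eta_b^2)^{-1/2}.$$
By spherical coordinates, these variables are conditionally independent for $b>a$ and have the stated densities. This proves the claim for the first reversal.

Any two reversals are connected by moves of two kinds [15, Theorem 3.3.1]. The first commutes two disjoint exchanges and changes no variable. The second switches between the two ways of reversing three adjacent entries $a_1<a_2<a_3$. Project orthogonally to the vectors of the preceding entries, and relabel the three entries $1,2,3$. The move replaces
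$$(\rho_{12},\rho_{23},\rho_{13|2})\quad\text{by}\quad(\rho_{12|3},\rho_{23|1},\rho_{13}),$$
or conversely, and changes no other variable. The first triple is a coordinate system with range $(-1,1)^3$ on positive definite $3\times3$ correlation matrices. By (5), so is the second.

Put $(x,y,z)=(\rho_{12},\rho_{23},\rho_{13})$, write $\bar x=1-x^2$ and similarly $\bar y,\bar z$, and let $\Delta$ be the determinant of the correlation matrix. Then
$$\rho_{13|2}=\frac{z-xy}{\sqrt{\bar x\bar y}},\qquad 1-\rho_{13|2}^2=\frac{\Delta}{\bar x\bar y},$$
with symmetric formulas for the other two partial correlations. The Jacobians of the two triples with respect to $(x,y,z)$ are $(\bar x\bar y)^{-1/2}$ and $\Delta(\bar x\bar y)^{-3/2}\bar z^{-1}$. With $p=a_2-a_1$ and $q=a_3-a_2$, the two claimed product densities pull back to
$$\bar x^{\frac p2-1}\bar y^{\frac q2-1}\Big(\frac\Delta{\bar x\bar y}\Big)^{\frac{p+q}2-1}\frac1{(\bar x\bar y)^{1/2}}
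\quad\text{and}\quad
\Big(\frac\Delta{\bar y\bar z}\Big)^{\frac p2-1}\Big(\frac\Delta{\bar x\bar z}\Big)^{\frac q2-1}\bar z^{\frac{p+q}2-1}\frac{\Delta}{(\bar x\bar y)^{3/2}\bar z}.$$
Both equal $\Delta^{(p+q)/2-1}\bar x^{-(q+1)/2}\bar y^{-(p+1)/2}$, so the move preserves the claim.

Finally, take the reversal that moves $n$ to the front, then moves $n-1$ as far left as possible, and so on. By (5), its variables are $-\rho^*_{ab|(a,b)}$. A correlation matrix is determined by its variables $\rho_{ab|(a,b)}$, by induction on $b-a$. Hence $\Gamma^*$ and $\Gamma$ have the same law. ∎

For an integer $x\ge1$ and $d=b-a$, the density in Lemma 3.1 gives
$$\mathbb E(1-\rho^2)^x=\prod_{i=0}^{x-1}\frac{d+2i}{d+2i+1}\le e^{-x/(d+2x)}.$$
By Markov's inequality, any fixed set $\mathcal E$ of exchanges from one reversal satisfies
$$\mathbb P\Big(\sum_{\mathcal E}\delta_{ab|J}\le\sum_{\mathcal E}\frac1{b-a+2x}-y\Big)\le e^{-xy}. \tag{6}$$

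#### 3.1.2 Bounding $\lambda_i(\Gamma)$ and $\lambda_i(\Gamma^*)$

**Lemma 3.2.** *With probability at least $1-s^{-5n}$,*
$$\lambda_i(\Gamma),\ \lambda_i(\Gamma^*)\le\ell^Cn^{-2i/n}\quad(n/\ell\le i\le n),\qquad \max_a(\Gamma^{-1})_{aa}\ge cn^2/\ell^2. \tag{7}$$

*Proof.* Let $A,B\subset[n]$ be disjoint. Use exchanges to bring $A\cup B$ to the front, in increasing order. Give each entry $b$ the weight $f(J\cup b)-f(J)$, where $J$ is its set of predecessors. The weights of $A\cup B$ sum to $f(A\cup B)$.

Now move $A$ to the front. This exchanges each $a\in B$ with each larger $b\in A$, and by (4) the exchange raises the weight of $b$ by the corresponding $\delta$. At the end, the weights of $A$ sum to $f(A)$. Moving $B$ to the front instead, and adding the two identities, we obtain
$$f(A)+f(B)=f(A\cup B)+\Sigma_1+\Sigma_2. \tag{8}$$
Each of $\Sigma_1,\Sigma_2$ is a sum of the kind in (6). Together they contain each pair in $A\times B$ once.

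Fix $i\ge n/\ell$. Put $q=\lceil n/\ell\rceil$, $\alpha=(i-q)/n$ and
$$B=\{a\in[n]:\lfloor\alpha a\rfloor>\lfloor\alpha(a-1)\rfloor\}.$$
Then $|B|=i-q$, and any $h$ consecutive elements of $[n]$ contain at least $\alpha h-1$ elements of $B$. For $b\notin B$, summation by parts on both sides of $b$ gives
$$\sum_{a\in B}\frac1{|a-b|+2x}\ge\alpha\log\frac{b(n+1-b)}{9x^2}-1.$$
Let $A$ be a set of $q$ indices outside $B$. Both $\prod_{b\in A}b$ and $\prod_{b\in A}(n+1-b)$ are at least $q!\ge(q/e)^q$. Apply (6) to $\Sigma_1$ and $\Sigma_2$ with $x=\ell^2$ and $y=10n/\ell$. Since $f(A)\le0$, identity (8) gives
$$f(A\cup B)-f(B)\le-q\,(2\alpha\log n-C\log\ell), \tag{9}$$
except with probability $2s^{-10n}$. We take a union bound over the at most $n2^n$ choices of $i$ and $A$.

Let $F$ be the Schur complement of $\Gamma_{B,B}$ in $\Gamma$. The left side of (9) is $\log\det F_{A,A}$. The sum of these minors is the $q$th elementary symmetric function of the eigenvalues of $F$. Thus
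$$\lambda_q(F)^q\le\sum_{|A|=q}\det F_{A,A}\le(e\ell)^q\,(\ell^Cn^{-2\alpha})^q .$$
The matrix $\Gamma$ is the sum of $F$, padded with zeros, and a matrix of rank $i-q$. Hence $\lambda_i(\Gamma)\le\lambda_q(F)$. As $n^{q/n}\le C$, the bound for $\Gamma$ follows. The bound for $\Gamma^*$ follows by equality in law.

For the last claim, (4) telescopes to $-\log\det\Gamma=\sum_{a<b}\delta_{ab|(a,b)}$. Also,
$$\sum_{a<b}\frac1{b-a+2\ell}\ge n\log\frac n{3\ell}-n.$$
By (6) with $x=\ell$ and $y=10n$, both $\det\Gamma$ and $\det\Gamma^*$ are at most $(C\ell/n)^n$, except with probability $2s^{-10n}$. Their product is $\prod_a(\Gamma^{-1})_{aa}^{-1}$, which proves the claim. ∎

### 3.2 Some bounds for partial pivoting

Lemma 3.2 gives no upper bound on the first $n/\ell$ eigenvalues. To reach them we use the pivot rule. In this subsection $P$ is chosen by partial pivoting, and $s-n\ge s/\ell$.

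Let $\mathcal F_k$ be generated by $g_1,\dots,g_{k-1}$ and their row indices, and put
$$K_k=\{x:|\langle x,v_a\rangle|\le|t_a|\text{ for all }a<k\}.$$
The earlier pivot choices constrain an unused row only by requiring it to lie in $K_k$. Given $\mathcal F_k$, the unused rows are therefore independent, with law $\gamma$ conditioned on $K_k$. The conditional density of $g_k$ with respect to $\gamma$ then has the form
$$\mathbf 1_{K_k}(x)\,h(|\langle x,v_k\rangle|),\qquad 0\le h\le s/\gamma(K_k). \tag{10}$$

Put $\tau=\sqrt{2\log s}$ and $\theta_j=\sqrt{\ell/(j+\ell)}$, so that $\sum_{j\ge1}\theta_j/(j+\ell)\le2$. Let $\beta\in(0,1/2]$ be an absolute constant, to be fixed in Section 3.2.3. Step $k$ is *regular* if the following $\mathcal F_k$-measurable conditions hold.

- (R1) $\gamma(K_k)\ge1/(2\ell)$.
- (R2) $|t_a|\ge(1-\beta/4)\tau$ for all $a<k$.
- (R3) $|\langle v_a,v_k\rangle|\le1-\beta$ for all $a<k$.
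- (R4) $\|[v_1,\dots,v_k]\|^2\le\ell^6$.

The row $g_k$ is *typical* if $|t_k|\ge(1-\beta/4)\tau$, which implies $t_k^2\ge\ell$, and
$$\frac1{1+C_0\theta_j}\le\frac{\|\Pi_{k,b}g_k\|^2}{j+\ell}\le1+C_0\theta_j\qquad(k\le b\le n,\ j=b-k+1). \tag{11}$$
Let $\mathcal G_k\in\mathcal F_k$ be the event that all steps before $k$ are regular and have typical rows.

#### 3.2.1 Bounding the law of a pivot row

**Lemma 3.3.** *There is an absolute constant $C_0$, independent of $\beta$, such that the following hold at a regular step, conditionally on $\mathcal F_k$. Here $z$ is any $\mathcal F_k$-measurable unit vector, and $c,C,n_0$ may depend on $\beta$.*

(a) *The row $g_k$ is typical with probability at least $1-s^{-20}$.*

(b) *$\mathbb P(|\langle g_k,z\rangle|\ge1/4)\ge1/2$, and $\mathbb E\min(\langle g_k,z\rangle^2,\ell^2)\ge1-s^{-c}$.*

(c) *If $z\perp v_k$ and $0\le\mu\le c$, then $\mathbb E\exp(\mu\langle g_k,z\rangle^2)\le\exp\big((1+s^{-c})\mu+C\mu^2\big)$.*

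*Proof.* First let $z\perp v_k$. Let $x'$ be standard Gaussian on $\{v_k,z\}^\perp$, and define
$$\psi(t,\zeta)=\mathbb P(x'+tv_k+\zeta z\in K_k).$$
This function is even and log-concave. Hence $\psi\le\psi(0,0)$, and so $\psi(0,0)\ge\gamma(K_k)\ge1/(2\ell)$. We claim that
$$\psi(t,\zeta)\ge(1-s^{-c})\psi(0,0)\qquad\text{for }|t|\le(1+\beta/4)\tau,\ |\zeta|\le\beta\tau/4. \tag{12}$$

Put $\Delta_a=|\langle tv_k+\zeta z,v_a\rangle|$ for $a<k$. By (R3), $\Delta_a\le(1-\beta/2)\tau$, so (R2) gives $|t_a|-\Delta_a\ge\beta\tau/4$. By (R4), $\sum_a\Delta_a^2\le3\ell^7$. If exactly one of $x'$ and $x'+tv_k+\zeta z$ lies in $K_k$, then for some $a$,
$$\big||\langle x',v_a\rangle|-|t_a|\big|\le\Delta_a .$$
The variable $\langle x',v_a\rangle$ is centered normal with variance at most one. At most $3\ell^7$ indices have $\Delta_a>1$, and each contributes probability at most $2s^{-\beta^2/16}$. Every other index contributes at most $4\Delta_a\phi(7\tau/8-1)\le\Delta_as^{-3/4}$. By Cauchy–Schwarz,
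$$|\psi(t,\zeta)-\psi(0,0)|\le6\ell^7s^{-\beta^2/16}+2\ell^4s^{-1/4},$$
which proves (12).

By (10), the event $\mathcal B=\{|t_k|>(1+\beta/4)\tau\}$ has probability at most $4\ell s^{1-(1+\beta/4)^2}\le s^{-c}$. Given $t_k$, the variable $\zeta=\langle g_k,z\rangle$ has density proportional to $\phi(\zeta)\psi(t_k,\zeta)$. From (12) and $\psi\le\psi(0,0)$ we conclude that
$$\text{outside }\mathcal B,\text{ the density of }\zeta\text{ given }t_k\text{ is at most }(1+s^{-c})\phi. \tag{13}$$

(a) By (12), an unused row $x$ satisfies $|\langle x,v_k\rangle|\ge(1-\beta/4)\tau$ with probability at least
$$\tfrac12\,\mathbb P\big((1-\beta/4)\tau\le|\mathcal N(0,1)|\le\tau\big)\ge s^{-1+\beta/4}.$$
There are at least $s/\ell$ unused rows, so the bound on $t_k$ fails with probability at most $\exp(-s^{\beta/4}/\ell)$.

The density (10) is at most $s^2$. The $\chi^2$ bound with $u=30\ell$ shows that all ratios in (11) are within $C\theta_j$ of $1$, except with probability $2s^{-27}$, where this $C$ does not depend on $\beta$. When $t_k^2\ge\ell$, they are also at least $\theta_j^2$. Since $\max(1-C\theta_j,\theta_j^2)\ge(1+C_0\theta_j)^{-1}$ for a large absolute $C_0$, we obtain (11).

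(b) For general $z$, write $z=\alpha v_k+\sigma z'$, where $z'\perp v_k$ is a unit vector and $\sigma\ge0$. With probability $1-s^{-c}$ we have $1\le|t_k|\le(1+\beta/4)\tau$. Given such a $t_k$, (13) shows that $\langle g_k,z\rangle$ is within total variation distance $s^{-c}$ of $\mathcal N(\alpha t_k,\sigma^2)$.

This normal law has second moment at least $1$, and truncating the square at $\ell^2$ loses at most $e^{-c\ell^2}$. It gives $[-1/4,1/4]$ mass at most $0.4$: use its density if $\sigma\ge1/2$, and use $|\alpha t_k|\ge\sqrt3/2$ otherwise. Both claims follow.

(c) By (10), $\mathbb Ee^{\zeta^2/4}\le s^3$. Jensen's inequality gives $\mathbb Ee^{\mu\zeta^2}\le s^{12\mu}$ for $0\le\mu\le1/4$. For a small constant $\mu_0$, Cauchy–Schwarz then gives $\mathbb E[e^{\mu_0\zeta^2}\mathbf 1_{\mathcal B}]\le s^{-c}$. Together with (13), this yields $\mathbb E\zeta^2\le1+s^{-c}$ and $\mathbb Ee^{\mu_0\zeta^2}\le C$. Now apply $e^u\le1+u+u^2e^u$ with $u=\mu\zeta^2$ and $\mu\le\mu_0/2$. ∎

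#### 3.2.2 Bounding adapted sums

The next lemma is a dyadic argument in the spirit of the matrix Carleson embedding with logarithmic loss [16].

**Lemma 3.4.** *Let $Y_1,\dots,Y_n$ be positive semidefinite $n\times n$ matrices, with $Y_b$ measurable with respect to $\mathcal F_b$. Suppose that $\sum_{b\ge k}\mathbb E[Y_b\mid\mathcal F_k]\preceq\Lambda I$ for all $k$. Then $\|\sum_bY_b\|\le C\Lambda\ell^3$ with probability at least $1-s^{-20}$.*

*Proof.* Pad the sequence with zeros to length $2^r$, where $r\le2\ell$. For a dyadic interval $J$, put
$$Z_J=\sum_{b\in J}\mathbb E[Y_b\mid\mathcal F_{\min J}],\qquad W_h=\sum_{|J|=2^h}Z_J.$$
Then $0\preceq Z_J\preceq\Lambda I$, $W_0=\sum_bY_b$ and $\|W_r\|\le\Lambda$.

Let $J',J''$ be the halves of $J$. As $J$ runs from left to right through the intervals of length $2^{h+1}$, the matrices $Z_{J'}+Z_{J''}-Z_J$ are martingale differences with sum $W_h-W_{h+1}$. Each is at most $2\Lambda I$ and has conditional second moment at most $2\Lambda Z_J$. With $\mu=C_1\Lambda\ell^3$, Lemma 2.2 gives
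$$\mathbb P\Big(\lambda_1(W_h-W_{h+1})\ge\frac\mu{4\ell},\ \|W_{h+1}\|\le\mu\Big)\le n\,e^{-C_1\ell/96}.$$
Take $C_1$ large. Outside these $r$ events, downward induction gives $\|W_h\|\le\Lambda+(r-h)\mu/(4\ell)\le\mu$ for all $h$. ∎

#### 3.2.3 Bounding $\|V\|_2$

**Lemma 3.5.** *For a suitable absolute $\beta$, with probability at least $1-s^{-15}$, the event $\mathcal G_{n+1}$ holds and $\|V\|^2\le C\ell^5$.*

*Proof.* Let $i<b$, and let $z_i$ be the unit vector along $\Pi_{i,b}x$. If this projection vanishes, take any unit vector in $H_{i,b}$. Since $H_{i+1,b}=H_{i,b}\cap g_i^\perp$,
$$\|\Pi_{i+1,b}x\|^2=\|\Pi_{i,b}x\|^2\Big(1-\frac{\langle g_i,z_i\rangle^2}{\|\Pi_{i,b}g_i\|^2}\Big). \tag{14}$$
At a regular step, Lemma 3.3(a) and (b) bound the conditional mean of the last factor by
$$1-\frac{1-s^{-c}}{(j+\ell)(1+C_0\theta_j)},\qquad j=b-i+1.$$
At any other step, $\mathbf 1_{\mathcal G_{i+1}}=0$. We iterate over $i=k,\dots,b-1$, using $\sum_j\theta_j/(j+\ell)\le2$ and $s^{-c}\log n\le1$. This gives
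$$\mathbb E\big[\langle x,v_b\rangle^2\mathbf 1_{\mathcal G_b}\mid\mathcal F_k\big]\le\frac{C\ell}{b-k+\ell}\|x\|^2.$$
Lemma 3.4 applies with $Y_b=v_bv_b^\top\mathbf 1_{\mathcal G_b}$ and $\Lambda=C\ell^2$. Except with probability $s^{-20}$, for every $k$,
$$\mathcal G_k\ \text{ implies }\ \|[v_1,\dots,v_k]\|^2\le C\ell^5, \tag{15}$$
and hence implies (R4) at step $k$.

Next consider (R3). Let $a<k$ and $d=k-a$. On $\mathcal G_k$, apply (14) with $x=v_a$ and $b=k$ to get
$$\langle v_a,v_k\rangle^2\le\exp\Big(-\frac{\Sigma}{(1+C_0)(d+1+\ell)}\Big),\qquad\Sigma=\sum_{i=a}^{k-1}\langle g_i,z_i\rangle^2 .$$
The first term of $\Sigma$ is $t_a^2\ge\ell$. Suppose that $d\ge200\ell$. Call a step successful if it is not regular or its term is at least $1/16$. By Lemma 3.3(b) and the Azuma–Hoeffding inequality, at least $d/4$ steps are successful, except with probability $e^{-d/8}\le s^{-25}$.

Outside these events, $\mathcal G_k$ implies $\Sigma\ge\max(\ell,d/200)\ge(d+1+\ell)/202$ for every $a<k$. It therefore implies (R3) with
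$$\beta=1-\exp\big(-1/(404(1+C_0))\big).$$
This choice is permitted because $C_0$ does not depend on $\beta$.

For (R1), we use Tukey's argument of equivalent blocks [17]. Given $\mathcal F_k$, the ratio $\gamma(K_{k+1})/\gamma(K_k)$ is the largest of $s-k+1$ independent uniform variables. So $\gamma(K_{n+1})$ has the law of the $n$th largest of $s$ uniform variables. It is below $1/(2\ell)$ only if more than $s/\ell$ of them are, which has probability at most $e^{-s/(6\ell)}$. The sets $K_k$ decrease, so otherwise (R1) holds at every step.

Finally, $\mathcal G_k$ implies (R2) by definition. The probability that some regular step has an atypical row is at most $ns^{-20}$. Outside all the exceptional events, $\mathcal G_k$ implies $\mathcal G_{k+1}$ for every $k$. Induction and (15) complete the proof. ∎

#### 3.2.4 Bounding $\|V^{-1}\|_2$

**Lemma 3.6.** *With probability at least $1-s^{-12}$, we have $\|V^{-1}\|^2\le C(n+\ell)^2\ell^3$.*

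*Proof.* For $0\le k-1\le b<n$, define an $\mathcal F_k$-measurable positive semidefinite matrix $D_{k,b}$ by
$$y^\top D_{k,b}\,y=\min\{\|\xi\|^2:\ \xi\in y+E_b,\ \xi\perp g_1,\dots,g_{k-1}\}.$$
Note that $D_{1,b}\preceq I$. If $y=\sum_i\alpha_iv_i$, the only feasible vector for $D_{b,b-1}$ is $\xi_b=\sum_{i\ge b}\alpha_iv_i$. Since $|\alpha_b|=\|\xi_b-\xi_{b+1}\|$, with $\xi_{n+1}=0$, we have
$$\|V^{-1}\|^2\le4\Big\|\sum_{b=1}^nD_{b,b-1}\Big\|. \tag{16}$$

For $k\le b$, the feasible set is $\xi+H_{k,b}$, where the minimizer $\xi$ is orthogonal to $H_{k,b}$, and in particular to $v_k$. Imposing orthogonality to $g_k$ gives
$$y^\top D_{k+1,b}\,y=\|\xi\|^2+\frac{\langle g_k,\xi\rangle^2}{\|\Pi_{k,b}g_k\|^2}.$$
If $g_k$ is typical and $\xi\ne0$, this step multiplies the $\lambda$th power of the quadratic form by at most
$$\exp\big(\mu_j\langle g_k,\xi/\|\xi\|\rangle^2\big),\qquad \mu_j=\frac{\lambda(1+C_0\theta_j)}{j+\ell},\quad j=b-k+1.$$
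If $\xi=0$, the form remains zero.

Now let $i\le k\le b+1$, $d=b-k+1$ and $1\le\lambda\le c_2(d+\ell)$, where $c_2$ is a small constant. Lemma 3.3(c) applies to every regular step among $i,\dots,k-1$. Over these steps,
$$\sum\mu_j\le\lambda\log\frac{b-i+1+\ell}{d+\ell}+C\lambda,\qquad\sum\mu_j^2\le\frac{C\lambda^2}{d+\ell}\le C\lambda .$$
Therefore
$$\mathbb E\big[(y^\top D_{k,b}\,y)^\lambda\mathbf 1_{\mathcal G_k}\mid\mathcal F_i\big]\le\Big(C\,\frac{b-i+1+\ell}{d+\ell}\;y^\top D_{i,b}\,y\Big)^\lambda. \tag{17}$$

Take $i=1$ and $\lambda=\lfloor c_2(d+\ell)\rfloor$, and average over an independent standard Gaussian $y$. We have $\mathbb E\|y\|^{2\lambda}\le(n+2\lambda)^\lambda$. For any $D\succeq0$, we also have
$$\mathbb E(y^\top Dy)^\lambda\ge\|D\|^\lambda(2\lambda-1)!!\ge(\lambda\|D\|/e)^\lambda.$$
Since $\lambda\ge c(d+\ell)$, Markov's inequality shows that for a large constant $C_2$, except with probability $s^{-20}$,
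$$\mathcal G_k\ \text{ implies }\ \|D_{k,b}\|\le C_2\,\frac{(n+\ell)^2}{(b-k+1+\ell)^2}. \tag{18}$$

Let $\mathcal G_k'\in\mathcal F_k$ be the event that $\mathcal G_k$ holds and every $D_{i,b}$ with $i\le k$ satisfies its bound in (18). These events decrease with $k$. Put $Y_b=D_{b,b-1}\mathbf 1_{\mathcal G_b'}$. For $k\le b$, inequality (17) with $\lambda=1$ gives
$$\mathbb E[Y_b\mid\mathcal F_k]\preceq C\,\frac{b-k+\ell}{\ell}\,D_{k,b-1}\mathbf 1_{\mathcal G_k'}\preceq\frac{C(n+\ell)^2}{\ell\,(b-k+\ell)}\,I.$$
So Lemma 3.4 applies with $\Lambda=C(n+\ell)^2$. By Lemma 3.5 and (18), the event $\mathcal G_n'$ fails with probability at most $s^{-15}+n^2s^{-20}$. The claim follows from (16). ∎

### 3.3 Spectral analysis of the LU factors

**Theorem 3.7 (Geometric law for LUP decomposition).** *Let $n\ge n_0$ and $s-n\ge s/\ell$. For every $X\in\mathbb R^{m\times n}$ of rank $n$, with probability at least $1-s^{-10}$, the factors in (1) satisfy*
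$$\sigma_i(M)\approx\sqrt s\,n^{-i/n},\qquad\sigma_i(U)\approx n^{1-i/n}\qquad\text{for all }1\le i\le n. \tag{19}$$
*If $s\ge2n$, then also $\kappa_2(M)\le C(n+\ell)\ell^4$.*

*Proof.* There are at most $s^n$ choices of the first $n$ rows. Hence (7) holds for all of them, including the choice made by partial pivoting, except with probability $s^{-4n}$. Lemmas 3.5 and 3.6 give $\|\Gamma\|\le\ell^6$ and $\|\Gamma^{-1}\|\le n^2\ell^6$.

The matrix $\Gamma^{-1}$ is a symmetric diagonal scaling of $\Gamma^*$, and its diagonal entries are at most $\|\Gamma^{-1}\|$. Thus $\lambda_j(\Gamma^{-1})\le\|\Gamma^{-1}\|\lambda_j(\Gamma^*)$. It follows that, for all $j$,
$$\lambda_j(\Gamma)\le\ell^Cn^{-2j/n},\qquad\lambda_j(\Gamma^{-1})\le\ell^Cn^{2-2j/n}.$$
For $j\ge n/\ell$ this uses (7). For $j<n/\ell$ it uses the norm bounds and $n^{2j/n}\le e^2$.

Since $\lambda_i(\Gamma)=1/\lambda_{n+1-i}(\Gamma^{-1})$, the two inequalities give
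$$\sigma_i(V)\approx n^{-i/n}.$$
On $\mathcal G_{n+1}$ we have $\ell\le t_k^2\le C\ell$. Lemma 2.3 with $u=\sqrt s/(4\ell)$ puts all singular values of $G$ in $[\sqrt s/(4\ell),3\sqrt s]$. Now (19) follows from (3).

If $s\ge2n$, then $\kappa_2(G)\le C$ and $\kappa_2(T)\le C$. So $\kappa_2(M)\le C\kappa_2(V)\le C(n+\ell)\ell^4$ by Lemmas 3.5 and 3.6. ∎

**Theorem 3.8 (Limits of every pivoting strategy).** *Let $s\ge n\ge n_0$, and let $X$ have rank $n$. With probability at least $1-s^{-n}$, for every row order and every column order of $SX$, the lower factor $M$ has the following properties.*

(a) *$\kappa_2(MD)\ge cn/\ell$ for every nonsingular diagonal $D$.*

(b) *If $MD$ has unit columns, then $\sigma_i(MD)\le\ell^Cn^{-i/n}$ for all $i\ge n/\ell$.*

*Proof.* Fix both orders, and form $G$ from the column-permuted $X$. Let $G=WR_G$ be its thin QR decomposition with positive diagonal. Then $PW$ has the same lower factor $M$ as $PG$. Let $V_W$ be constructed from $PW$ as $V$ was constructed from $PG$.

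This construction depends only on the flag spanned by the successive rows. The laws of $W$ and $G$ are both invariant under right multiplication by orthogonal matrices, so both flags are uniformly distributed. Hence $V_W$ has the same law as $V$.

By (3), the columns of $PWV_W$ are the normalized columns of $M$, up to sign. Their Gram matrix is $\Gamma_W=V_W^\top V_W$, to which Lemma 3.2 applies. This proves (b). For (a), put $F=(MD)^\top MD$. The products $F_{aa}(F^{-1})_{aa}$ are invariant under column scaling, so
$$\kappa_2(MD)^2\ge\max_aF_{aa}(F^{-1})_{aa}=\max_a(\Gamma_W^{-1})_{aa}\ge cn^2/\ell^2 .$$
A union bound over the at most $s^nn!\le s^{2n}$ choices of pivots finishes the proof. ∎

## 4 Comparison of the theoretical results

### 4.1 Comparison of the bounds for RCLUPP

Theorem 3.7 describes the exact counterparts of the quantities in (2).

**Corollary 4.1.** *On the event of Theorem 3.7,*
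$$\kappa_2(M)\approx n,\qquad k_1\approx\sqrt n,\qquad\kappa_2(M)\kappa_2(N)\le\ell^Cn^2\kappa_2(X).$$
*If $X$ has orthonormal columns, then $\kappa_2(M)\kappa_2(N)\approx n^2$ and $k_2\approx\sqrt n$.*

*Proof.* By (1), $\kappa_2(N)\le\kappa_2(U)\kappa_2(X)$, and $N=s^{-1/2}U$ for orthonormal $X$. By (19), the first $\lceil n/\ell\rceil$ singular values of $M$ are within a factor $\ell^C$ of the largest, and the same holds for $U$. ∎

For comparison, take $s=2n$ and regard $G$ as the first half of a square Gaussian matrix. Lemma 2.1 gives $\|U\|_F\le n^{3/2+o(1)}$, and $|M_{ij}|\le1$ gives $\|M\|_F\le\sqrt2\,n$. Since $\kappa_2(G)\le C$, these bounds yield the middle column of Table 1.

**Table 1.** Bounds that hold with high probability for $s=2n$.

| Quantity | From the growth factor [8] | This work |
|---|---|---|
| $\Vert M\Vert_2$ | $O(n)$ | $\approx n^{1/2}$ |
| $\Vert U\Vert_2$ | $\le n^{3/2+o(1)}$ | $\approx n$ |
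| $\kappa_2(M)$ | $\le n^{2+o(1)}$ | between $cn/\log n$ and $Cn\log^4n$ |
| $\kappa_2(M)\kappa_2(N)/\kappa_2(X)$ | $\le n^{4+o(1)}$ | $\le n^2\log^Cn$, with the exponent $2$ attained |

In the experiments of [1], $k_1$ is markedly smaller than $\sqrt n$. Corollary 4.1 shows that asymptotically this gain is at most a power of $\log s$.

### 4.2 Comparison of pivoting strategies

Theorem 3.8 covers complete pivoting, rook pivoting and even exhaustive search. None of them improves on the condition number given by partial pivoting by more than a power of $\log s$. Oversampling also helps little, since a bounded $\kappa_2(M)$ requires $s\ge e^{cn}$.

Under partial pivoting, the columns of $M$ have norms $\|Gv_k\|/|t_k|\approx\sqrt s$. So partial pivoting also attains the bound in Theorem 3.8(b) at every index, up to a power of $\log s$.

### 4.3 Some extensions: square and nearly square matrices

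**Corollary 4.2.** *For all large $n$ and every $s\ge n$, with probability at least $1-s^{-10}$, the estimates in (19) hold for $2n/\ell<i\le n-2n/\ell$. In particular, the LUP decomposition $PG=LU$ of a square Gaussian matrix satisfies, in this range,*
$$\sigma_i(L)\approx n^{1/2-i/n},\qquad\sigma_i(U)\approx n^{1-i/n}.$$

*Proof.* We may assume that $s-n<s/\ell$. Put $n'=s-\lceil s/\ell\rceil$ and $d=n-n'\le2n/\ell$. Theorem 3.7 applies to the factors $M',U'$ of the first $n'$ columns of $G$. Up to row order and zero rows, these are the first $n'$ columns of $M$ and $U$. Interlacing gives
$$\sigma_i(M')\le\sigma_i(M)\le\sigma_{i-d}(M')\qquad(d<i\le n'),$$
and likewise for $U$. Since $d\log n\le2n$, both $(n')^{-i/n'}$ and $(n')^{-(i-d)/n'}$ are within a constant factor of $n^{-i/n}$. ∎

Thus the empirical distribution of $\log\sigma_i(L)/\log n$ converges in probability to the uniform law on $[-1/2,1/2]$. For $U$, the limit is uniform on $[0,1]$.

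## 5 Conclusions and discussions

LUP decomposition of an oversampled Gaussian sketch produces a lower factor whose singular values are spread geometrically over a range of about $n$, whatever the input matrix. No pivoting strategy avoids this loss. For RCLUPP, the product $\kappa_2(M)\kappa_2(N)$ exceeds $\kappa_2(X)$ by a factor of at most $n^2$ up to logarithms, and orthonormal inputs attain this factor.

The results concern the exact factors. Transferring them to the computed factors in (2) requires a perturbation argument that we have not given. We have not optimized the constants or run numerical experiments. The exact logarithmic factor in $\kappa_2(M)$, the extreme singular values for nearly square sketches, and the case of sparse or structured sketches are not settled here.
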